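# Forecasting *in silico* screening from its own training labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A screening pipeline trains on assayed compounds and then selects a batch from a library. Existing guarantees on that batch restrict the capacity or stability of the learner, or need held-out labels. We show that none of this is necessary when the assay is noisy. For every pipeline and every sample size $n$, the mean label of the selected compounds can be forecast from the training set and the unlabeled library. The mean squared error is $O(\kappa(\nu n)^{-1/4})$, where $\kappa$ measures selectivity and $\nu$ is the noise level, such as the false-negative rate. The same forecaster estimates the test error of any trained classifier.

Our main result is that this unusual rate is exact: for real-valued labels, the minimax error is of order $\min\{1,\kappa(\nu n)^{-1/4}\}$. In the worst case, $n$ reused labels are therefore worth $(\nu n)^{1/4}$ fresh ones. The forecaster reruns the pipeline about $(\nu n)^{1/4}$ times, which is optimal for black-box methods.

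## 1 Introduction

Can the labels that trained a model also tell us how good its chosen compounds will be? The question comes up before any costly experiment. It concerns the particular model and batch at hand, rather than an average over training sets.

Loukas, Kessel, Gligorijevic and Bonneau [1] developed a generalization theory for this setting. They argued that the fraction of hits in a batch is the right quantity to predict, and that selectivity makes prediction harder. Their bounds assume a stable learner and Lipschitz models. They also involve the Wasserstein distance between the sample and the population, which decays slowly in high dimension. This leaves open whether an arbitrary pipeline can be forecast, and how selective it can afford to be.

There are reasons for pessimism. Cross-validation is known to track the average error of an algorithm better than the error of the fitted model [2]. For some learning algorithms, no function of the training set estimates the test error at all [3, 4].

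We show that assay noise removes this obstruction. With noisy labels, a few training examples can be swapped for decoys without noticeably changing the distribution of the training set. This lets us test a forecaster on the swapped-out examples and transfer its accuracy to the original data.

We then determine the price. With $m$ fresh labels, importance weighting forecasts a policy of selectivity $\kappa$ with mean squared error $\kappa/m$. With $n$ reused labels, the optimal error is of order $\kappa/(\nu n)^{1/4}$. Consequently, all pipelines that keep a fraction $\sigma$ or more of the library can be forecast consistently exactly when $\sigma\gg(\nu n)^{-1/4}$.

## 2 Forecasting theory for *in silico* screening

We first define the task, then describe the forecaster and its guarantees. The main proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

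### 2.1 Problem definition

A *library* is a finite set $\mathbb X$ with a known distribution $u$. Its size enters none of our bounds. Inner products and norms are those of $L^2(u)$.

The unknown data distribution $p$ on $\mathbb X\times[-1,1]$ has marginal $u$ and regression function $\eta(x)=\mathbb E[y\mid x]$. The training set is $Z=(z_1,\dots,z_n)\sim p^n$, with rows $z_i=(x_i,y_i)$.

A *pipeline* is any measurable, possibly randomized map from datasets to weight functions $w_Z:\mathbb X\to\mathbb R$. We wish to forecast its realized *value*
$$V(Z)=\langle w_Z,\eta\rangle .$$

The main case is that of a *policy*, where $w_Z\ge0$ and $\mathbb E_u w_Z=1$. Compounds are then selected with probability $w_Z(x)u(x)$, and $V(Z)$ is their mean label. We call $\|w_Z\|^2$ the *selectivity*.

Keeping a fraction $\sigma$ of the library has selectivity $1/\sigma$. The linear policy $w\propto\alpha+f$ of [1] has selectivity at most $(\alpha+1)/(\alpha+\mathbb E_u f)$, the factor that appears in the bounds of that paper.

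### 2.2 Key ingredients of forecasting

*Ingredient 1: A noisy assay.* Fix a known distribution $Q$ on labels. A *decoy* is a draw from $q=u\otimes Q$, that is, a random library compound with a made-up label.

**Definition 1 (Noise).** The distribution $p$ is *$\nu$-noisy* if $q$ has a density $\rho$ with respect to $p$ and $\mathbb E_p\rho^2\le1/\nu$.

This holds whenever $p(\cdot\mid x)\ge\nu Q$ for all $x$, since then $\rho\le1/\nu$ and $\mathbb E_p\rho=1$. For binary labels, take $Q$ to be the point mass at $-1$. It then suffices that every compound reads negative with probability at least $\nu$, and decoys are simply presumed inactives. Hits may be arbitrarily rare.

*Ingredient 2: Stability of the data.* Noise makes the law of the training set insensitive to a few decoys. This takes the place of stability of the learner.

**Property 1.** Let $p$ be $\nu$-noisy. Obtain $Z'$ from $Z$ by replacing a uniformly random set of $b$ rows with independent decoys. The laws of $Z$ and $Z'$ are within total variation distance $b/\sqrt{\nu n}$.

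*Ingredient 3: A recursive correction.* We build a randomized predictor $G(Z):\mathbb X\to[-1,1]$ with parameters $b\in\{1,\dots,n\}$ and $\lambda\in(0,1]$.

1. With probability $\lambda$, return the zero function.
2. Otherwise, replace a uniformly random set $I$ of $b$ rows with decoys, obtaining $Z'$.
3. With fresh randomness, compute $g=G(Z')$ and rerun the pipeline to get $w=w_{Z'}$.
4. On the removed rows, compute $\xi=\frac1b\sum_{i\in I}w(x_i)\,(y_i-g(x_i))$.
5. Return $g+\xi w/\|w\|^2$, clipped to $[-1,1]$. If $w=0$, return $g$.

The forecast is
$$\hat V(Z)=\langle w_Z,G(Z)\rangle .$$
It treats the pipeline as a black box and reruns it $1/\lambda-1$ times on average. The predictor $G(Z)$ may be poor on individual compounds. Only its average over the selected ones needs to be right.

### 2.3 Every pipeline can be forecast

**Theorem 1.** Let $\lambda=1/b$. For every library, pipeline, sample size and $\nu$-noisy distribution,
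$$\mathbb E\,\frac{(\hat V(Z)-V(Z))^2}{\|w_Z\|^2}\le\frac5b+\frac{4b}{\sqrt{\nu n}},$$
where $0/0=0$. For $b=\lceil(\nu n)^{1/4}\rceil$, the left side is at most $13(\nu n)^{-1/4}$.

The pipeline may memorize its input, depend on the order of the rows, or change completely when one label changes. The forecast concerns its output on the original data.

**Corollary 1.** Consider a pipeline whose policies have selectivity at most $\kappa$, and put $\varepsilon_n=13\kappa(\nu n)^{-1/4}$.

1. *Batches.* The mean label measured on $k$ independently selected compounds can be forecast with mean squared error at most $\varepsilon_n+1/k$.
2. *Screening risk.* Let labels be binary and let $l$ be a loss with values in $[0,1]$. For any trained model $f_Z$, the risk $\mathbb E_p[w_Z(x)\,l(f_Z(x),y)]$ can be estimated with mean squared error at most $\varepsilon_n$. Ordinary test error is the case $w_Z=1$.
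3. *Multiple rounds.* Suppose $p(\cdot\mid x)\ge\nu Q$ for all $x$. Let round $t$ assay $n$ independent draws from a fully supported, adaptively chosen distribution $u_t$. If $1+\chi^2(u_{t+1}\|u_t)\le\kappa$, the mean label under $u_{t+1}$ can be forecast with mean squared error at most $\varepsilon_n$, for every $t$.

*Proof.* Given the training set and the policy, the batch mean has expectation $V(Z)$ and variance at most $1/k$. This gives the first claim.

For the second, write $l(f_Z(x),y)=l_0(x)+l_1(x)y$ with $|l_1|\le1/2$. The term $\langle w_Z,l_0\rangle$ is known, and Theorem 1 applies to the weight $w_Zl_1$.

For the third, condition on the earlier rounds and use the library distribution $u_t$ with the weight $u_{t+1}/u_t$. ∎

For bounded weights, a small change to step 5 makes large errors much less likely.

**Theorem 2.** Let $\kappa\ge1$, $\varepsilon\in(0,1]$ and $\nu n\ge3$. There is a black-box forecaster with the following guarantee. For every $\nu$-noisy distribution and every pipeline with $|w_Z|\le\kappa$ and $\|w_Z\|^2\le\kappa$ on all inputs,
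$$\mathbb P\big(|\hat V-V|>\varepsilon\big)\le\frac{C\kappa^2\log(\nu n)}{\varepsilon^4\sqrt{\nu n}}.$$

**Practical implications.** A model already trained on all available labels can still be audited. Its capacity affects how well it screens, but these guarantees on the forecast do not depend on it.

## 3 Can a better forecaster get more out of the same labels?

The exponent $1/4$ could be an artifact of balancing the two terms in Theorem 1. We show that it is not, even for forecasters that know the pipeline completely and have unlimited computation.

### 3.1 The minimax forecasting error

Fix any $Q$ and define
$$R(n,\nu,\kappa)=\sup_{\text{library, pipeline}}\ \inf_{\hat V}\ \sup_{p}\ \mathbb E\,(\hat V-V)^2 .$$
Here pipelines output policies of selectivity at most $\kappa$, and $p$ is $\nu$-noisy. The forecaster sees $Z$ and $w_Z$, and it may be tailored to the library and the pipeline.

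**Theorem 3.** There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $0<\nu\le1/2$ and $\kappa\ge2$,
$$c\min\Big\{1,\frac{\kappa}{(\nu n)^{1/4}}\Big\}\le R(n,\nu,\kappa)\le C\min\Big\{1,\frac{\kappa}{(\nu n)^{1/4}}\Big\}.$$
Moreover, for $\kappa\ge32$ there are a library and a deterministic pipeline that selects uniformly from a set of mass at least $1/\kappa$, such that every forecaster satisfies
$$\sup_p\ \mathbb P\big(|\hat V-V|\ge1/4\big)\ge c\min\Big\{1,\frac{\kappa^2}{\sqrt{\nu n}}\Big\}.$$

Theorem 1 is thus optimal jointly in sample size, noise and selectivity. For fixed $\varepsilon<1/4$, Theorem 2 is optimal up to its logarithm. Noise is also necessary, since the error stays constant when $\nu n$ is bounded.

### 3.2 Dissecting the hard instance

We arrange for the data to identify a large set of compounds that share a label, without revealing which label it is. This state is fragile, because a single assay inside the set resolves it. Assay failures make the number of informative rows fluctuate by about $\sqrt{\nu n}$, so new ambiguous sets must keep appearing throughout that range.

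Our construction uses very many overlapping blocks, each of mass $1/L$. Once a block is sampled unusually often, the labels disclose its pattern of hits up to a global sign. Among the blocks close to this threshold, a fraction of order $L/\sqrt{\nu n}$ sit exactly on it. We can afford about $L$ nearby blocks before they cover most of the library. Hence some block is exactly at the threshold with probability of order $L^2/\sqrt{\nu n}$.

The main difficulty is that the forecaster can examine every subset of the training set and compare overlapping blocks. The threshold is designed so that neither reveals the missing sign.

### 3.3 Binary labels and the cost of retraining

Theorem 3 uses real-valued labels. The next result uses binary labels with $|\eta|\le1/2$. These are $1/4$-noisy when $Q$ is the point mass at $-1$.

**Theorem 4.** Let $\kappa\ge2$. The following hold for binary labels with $|\eta|\le1/2$ and policies of selectivity at most $\kappa$.

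1. Let $T\ge1$ be an integer. Every black-box forecaster limited to $T$ reruns in expectation has worst-case mean squared error at least $c\min\{1,\kappa/T\}$, whatever the sample size.
2. For $n\ge n_0$, some pipeline forces every forecaster to have worst-case mean squared error at least $c\min\{1,\kappa n^{-1/3}\}$.
3. For $n\ge n_0$, some classification algorithm forces every forecaster to misjudge its test error by at least $1/8$ with worst-case probability at least $c/\sqrt n$.

Part 1 matches Theorem 1 for every budget $T\le(\nu n)^{1/4}$. Part 3 shows that the dependence on $n$ in Theorem 2 is optimal up to a logarithm, even in ordinary binary classification.

**Practical implications.** A policy that keeps much less than a fraction $(\nu n)^{-1/4}$ of the library cannot, in general, be validated on its own training labels. It needs fresh labels or assumptions about the pipeline. When a holdout can be planned in advance, a very small one matches the worst-case value of reusing all the data.

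## 4 Related work

**Screening.** The question and the focus on selectivity and batch averages come from [1]. Wheelock et al. [5] forecast the label distribution of designed libraries empirically. Fannjiang et al. [6] give conformal prediction sets for individual designs under feedback shift, with coverage averaged over training sets.

**Estimating the error of a trained model.** The closest work is that of Gastpar, Nachum, Shafer and Weinberger [3, 4]. They formalize estimability, prove impossibility results using noiseless labels, and show that stability is sufficient. Feldman et al. [7] extend the question to the probability of general data-dependent events. Luo and Barber [8] prove limits on evaluating an algorithm, and rely on a holdout for evaluating a fitted model. Our results show that, with noise and a known library, every algorithm is estimable at every sample size, and they identify the rate.

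**Perturbing the data.** The coupled bootstrap [9] estimates the risk of an arbitrary rule at an increased noise level. RATT [10] bounds the error of a model trained with additional random labels. Both evaluate a perturbed procedure, whereas our target is the original output.

**Origins of the techniques.** Property 1 is a shuffling estimate of the kind used in sample amplification [11]. The correction step is the residual update familiar from multicalibration [12], and testing it on removed rows resembles progressive validation [13]. The potential argument is related to the pinning lemma [14], which randomizes the number of observations. Theorem 3 uses the secret-sharing scheme of [15], and its many rare monotone triggers are in the spirit of Talagrand's construction [16]. Codes that leave two plausible hypotheses, as in Theorem 4, appear in [3, 17].

## 5 Limitations

The labels in Theorem 3 carry information in very many digits. For binary labels and unlimited computation, we only place the exponent of the mean squared error between $1/4$ and $1/3$. Our constants are not optimized, and we report no experiments.

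Knowledge of the library distribution cannot be dropped. Let $x=(t,P(t))$, with $t$ uniform in a huge finite field. Here $P$ is a uniformly random polynomial of degree at most $n$ whose coefficient of $t^n$ is $0$ or $1$. Let $y=-1$ with probability $3/4$, independently of $x$. Then $n$ distinct samples leave two equally likely polynomials. A classifier that predicts $+1$ exactly on the graph of the first has error $3/4$ or about $1/4$, and the data cannot tell which.

## 6 Conclusion

With a noisy assay, the outcome of any screening pipeline can be forecast from the labels it was trained on. The optimal worst-case error depends only on selectivity, noise and sample size, and is of order $\min\{1,\kappa(\nu n)^{-1/4}\}$.

## A Guarantees for the forecaster

Throughout the appendices, $N=\nu n$.

### A.1 Decoys go unnoticed: proof of Property 1

The law of $Z'$ has density $\Lambda=\mathbb E_I\prod_{i\in I}\rho(z_i)$ with respect to $p^n$. Put $\chi=\mathbb E_p\rho^2-1\in[0,1/\nu]$, and let $I'$ be an independent copy of $I$. Since $\mathbb P(A\subseteq I')\le(b/n)^{|A|}$ for each fixed set $A$,
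$$\mathbb E\Lambda^2=\mathbb E(1+\chi)^{|I\cap I'|}=\mathbb E_I\sum_{A\subseteq I}\chi^{|A|}\,\mathbb P(A\subseteq I')\le(1+\chi b/n)^b\le e^{b^2/N}.$$
If $b^2\le N$, the total variation distance is at most $\frac12(e^{b^2/N}-1)^{1/2}\le b/\sqrt N$. Otherwise the claim is trivial. ∎

### A.2 A transfer lemma

We allow step 5 to return any function $g^+:\mathbb X\to[-1,1]$ computed from $g$, $w$ and $\xi$.

**Lemma 1.** Suppose that, for every fixed $g:\mathbb X\to[-1,1]$ and every possible output $w$ of the pipeline, an update using $b$ independent rows from $p$ satisfies
$$\mathbb E\|g^+-\eta\|^2\le\|g-\eta\|^2-\varphi(g,w)+\gamma,$$
where $\gamma\ge0$ and $0\le\varphi(g,w)\le\|g-\eta\|^2$. Then
$$\mathbb E\,\varphi(G(Z),w_Z)\le\lambda+\gamma+4b/\sqrt N .$$

*Proof.* The recursion terminates almost surely. For a fixed dataset $z$, define
$$U(z)=\mathbb E\big[\|G(z)-\eta\|^2-\varphi(G(z),w_z)\big]\in[0,4],$$
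where the expectation is over the independent randomness of $G$ and of the pipeline.

Let $Z\sim p^n$. The rows removed in step 2 are independent draws from $p$, and they are independent of $(I,Z')$. They are therefore independent of the pair $(g,w)$ in step 3. Using $\|\eta\|\le1$, the hypothesis, and then Property 1,
$$\mathbb E\|G(Z)-\eta\|^2\le\lambda+\gamma+\mathbb E\,U(Z')\le\lambda+\gamma+\mathbb E\,U(Z)+4b/\sqrt N .$$
Substitute the definition of $U$ and cancel $\mathbb E\|G(Z)-\eta\|^2$. ∎

### A.3 Proof of Theorem 1

Fix $g$ and $w\ne0$, and put $m=\langle w,\eta-g\rangle$. Then $\mathbb E\xi=m$ and $\operatorname{Var}\xi\le4\|w\|^2/b$. Clipping cannot increase the distance to $\eta$, so
$$\|g^+-\eta\|^2\le\|g-\eta\|^2-\frac{m^2}{\|w\|^2}+\frac{(\xi-m)^2}{\|w\|^2}.$$
Take $\gamma=4/b$ and $\varphi=m^2/\|w\|^2$, with $\varphi=0$ if $w=0$. Cauchy–Schwarz gives $\varphi\le\|g-\eta\|^2$, and Lemma 1 yields the first claim.

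Now let $b=\lceil N^{1/4}\rceil$. If $N\ge1$, then $b\le2N^{1/4}$ and the bound is at most $13N^{-1/4}$. If $N<1$, then $G=0$ and the left side is at most $1$. ∎

### A.4 Proof of Theorem 2

Take $b=\lceil140\kappa\varepsilon^{-2}\log N\rceil$. If $b>\sqrt N$, the claimed bound exceeds one for a suitable $C$. Otherwise set $\lambda=b/\sqrt N$ and replace step 5 with
$$g^+=\operatorname{clip}\Big(g+\frac{\varepsilon}{2\kappa}\operatorname{sign}(\xi)\,\mathbf 1\{|\xi|>3\varepsilon/4\}\,w\Big).$$

The summands of $\xi$ are bounded by $2\kappa$ and have variance at most $4\kappa$. Bernstein's inequality gives
$$\mathbb P(|\xi-m|>\varepsilon/4)\le2e^{-b\varepsilon^2/(140\kappa)}\le2/N .$$

Suppose $|\xi-m|\le\varepsilon/4$. An update occurs whenever $|m|>\varepsilon$. Any update has $\operatorname{sign}(\xi)m\ge\varepsilon/2$, so it lowers the squared distance to $\eta$ by at least
$$\frac{\varepsilon^2}{2\kappa}-\frac{\varepsilon^2}{4\kappa}=\frac{\varepsilon^2}{4\kappa}.$$
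In the remaining case, the new squared distance is at most $4$.

Take $\gamma=8/N$ and $\varphi=\frac{\varepsilon^2}{4\kappa}\mathbf 1\{|m|>\varepsilon\}$. Since $m^2\le\kappa\|g-\eta\|^2$, Lemma 1 applies and gives
$$\mathbb P(|\hat V-V|>\varepsilon)\le\frac{4\kappa}{\varepsilon^2}\Big(\frac{5b}{\sqrt N}+\frac8N\Big).$$
Substituting $b$ proves the claim. ∎

## B The minimax error: proof of Theorem 3

The upper bound follows from Theorem 1 and the fact that $|\hat V-V|\le2$ for policies.

For the lower bounds, we may assume that $N\ge N_0$ for a large absolute constant $N_0$. Otherwise, replace $\nu$ by $N_0/n$, which is at most $1/2$ when $n\ge2N_0$. This only shrinks the class of distributions, and it changes the claimed bounds by a constant factor.

We construct a prior on $\nu$-noisy distributions and bound the error averaged over that prior.

### B.1 From ambiguous sets to policies

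**Lemma 2.** Let $S\subseteq F\subseteq\mathbb X$ with $u(S)\ge1/(16L)$ and $u(F)\le1/L$. Let $s:\mathbb X\to\{\pm1\}$ be constant on $S$. For $a\in[0,1]$, define the policy
$$\pi_a=1-a+a\,\mathbf 1_S/u(S).$$

1. We have $\pi_1\le16L$ and $|\langle\pi_1,s\mathbf 1_F\rangle|=1$.
2. Let $L\ge64$, $\kappa\ge2$ and $a^2=\min\{1,(\kappa-1)/(16L)\}$. Then $\|\pi_a\|^2\le\kappa$ and $\langle\pi_a,s\mathbf 1_F\rangle^2\ge\min\{1,\kappa/L\}/128$.

*Proof.* The first claim is immediate. For the second,
$$\|\pi_a\|^2=1-a^2+a^2/u(S)\le1+16La^2\le\kappa .$$
Also $a\ge1/(4\sqrt L)\ge2/L$, so $|\langle\pi_a,s\mathbf 1_F\rangle|\ge a-1/L\ge a/2$. Finally, $a^2\ge\min\{1,\kappa/L\}/32$. ∎

### B.2 A binomial estimate

Fix an integer $L$ with $2\le L\le N^{1/4}$. Put
$$H=\frac{\sqrt N}{L},\qquad\bar t=(1-\nu)n,\qquad j_0=\Big\lceil\frac{\bar t}{L}\Big(1+\frac{20}{H}\Big)\Big\rceil .$$
Then $H\ge N^{1/4}\ge L$ and $\bar t\ge N$. Write $\beta_t(j)=\mathbb P(\mathrm{Bin}(t,1/L)=j)$.

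**Lemma 3.** There are absolute constants $c_1,C_1>0$ and a number $\beta>0$ such that, for all integers $t,j$ with $|t-\bar t|\le2\sqrt N$ and $|j-j_0|\le4H$,
$$\beta_t(j)\ge c_1\beta\qquad\text{and}\qquad\sum_{i\ge j}\beta_t(i)\le C_1H\beta .$$

*Proof.* In this rectangle,
$$|Lj-t-20\bar t/H|\le L+4LH+2\sqrt N\le7\sqrt N\le7\bar t/H .$$
Thus $Lj-t=\Theta(\bar t/H)$. Also, $t/\bar t$ and $Lj/\bar t$ tend to one uniformly as $N\to\infty$. For $N\ge N_0$, it follows that
$$\frac{\beta_t(j+1)}{\beta_t(j)}=1-\frac{Lj-t+L-1}{(j+1)(L-1)}=1-\Theta(1/H),$$
$$\frac{\beta_{t+1}(j)}{\beta_t(j)}=1+\frac{Lj-t-1}{L(t+1-j)}=1+\Theta(1/\sqrt N),$$
with absolute implied constants.

The rectangle has sides $O(H)$ and $O(\sqrt N)$, so all its values $\beta_t(j)$ are within a constant factor of one another. Let $\beta$ be any one of them. The first ratio decreases in $j$, so the tail is bounded by a geometric series with sum $O(H)\beta_t(j)$. ∎

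### B.3 The library and its labels

**Blocks.** Let $M=1+\lfloor L/(2C_1H\beta)\rfloor$. Let $u$ be uniform on $\mathbb X=[L]^M\times[J]$, where $J\ge8nL$ will be taken large. For $i\in[M]$, let $B_i$ be the set of compounds whose $i$-th coordinate is $1$. Under $u$, these blocks are independent events of probability $1/L$.

Put $r=Lj_0+\lfloor\bar t\rfloor$. For $K\subseteq\mathbb X$, define the score
$$\Gamma_i(K)=L\,|K\cap B_i|+|K| .$$
We say that block $i$ is

- *open* at $K$ if $\Gamma_i(K)\ge r$;
- *critical* at $K$ if $r\le\Gamma_i(K)<r+L$;
- *near* at $K$ if $\Gamma_i(K)\ge r-L^2$.

For $i$ open at $K$, define
$$C(i,K)=B_i\setminus\Big(K\ \cup\bigcup_{j\ne i,\ j\text{ near at }K}B_j\Big).$$

**Messages.** Draw independent uniform signs $s(x)$ for $x\in\mathbb X$. The *pattern* of $s$ on a set $A$ is the list $(s(x)s(x'))_{x,x'\in A}$. It determines $s$ on $A$ up to a global sign.

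For nonempty $K$, let the message $m_K$ list the patterns of $s$ on $C(i,K)$ for all $i$ open at $K$. This is a string of signs whose length depends only on $K$.

Independently for each $K$, draw strings $(a_{K,x})_{x\in K}$ uniformly subject to their coordinatewise product being $m_K$. Together, these shares determine $m_K$. Any proper subfamily of them is uniformly distributed, whatever $s$ is. The *tag* of $x$ is $\tau(x)=(a_{K,x})_{K\ni x}$.

**Labels.** Encode the finitely many possible tags by distinct numbers $e(\tau)\in(0,1/2)$. Choose them so that none of the values $\pm\frac12\pm e(\tau)$ is an atom of $Q$.

An assay of $x$ fails with probability $\nu$ and returns a draw from $Q$. Otherwise it returns $s(x)/2\pm e(\tau(x))$, with a fresh uniform sign. Every distribution obtained this way is $\nu$-noisy, and
$$\eta(x)=(1-\nu)s(x)/2+\nu\,\mathbb E_Qy. \tag{1}$$

**The posterior.** Almost surely, successful assays are recognizable from their labels, and each reveals $s(x)$ and $\tau(x)$. Let $D$ be the set of successfully assayed compounds.

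The sampled compounds, the failures, the failed labels and the fresh signs are independent of $s$ and the shares. Given these variables, the law of the tags on $D$ depends on $s$ only through $(m_K)_{K\subseteq D}$, and those tags determine these messages. Hence:

> Given the training set, $s$ is uniform among the sign functions with the observed values on $D$ and the observed messages $(m_K)_{K\subseteq D}$.

### B.4 A critical block keeps its sign hidden

**Lemma 4.** Suppose $i$ is critical at $D$. Let $F$ be the union of the sets $C(i,K)$ over all $K\subseteq D$ at which $i$ is open. Reversing $s$ on $F$ preserves the posterior distribution.

*Proof.* Take any such $K$. Then
$$L\,|(D\setminus K)\cap B_i|+|D\setminus K|=\Gamma_i(D)-\Gamma_i(K)<L .$$
This has two consequences.

First, $D\cap B_i\subseteq K$. So $C(i,K)$ is disjoint from $D$.

Second, $|D\setminus K|\le L-1$. For every $j$, this gives
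$$\Gamma_j(D)-\Gamma_j(K)\le(L+1)(L-1)<L^2 .$$
Any block $j\ne i$ that is open at $D$ is therefore near at $K$, and so is disjoint from $C(i,K)$.

Thus $F$ avoids $D$ and every other block that is open at $D$. In particular, the reversal preserves $s$ on $D$.

Now consider a pattern on $C(j,K')$ with $K'\subseteq D$. If $j=i$, this set lies inside $F$, so its pattern is unchanged. If $j\ne i$, then $j$ is open at $D$ because scores are monotone, so the set avoids $F$. All observed messages are preserved. The reversal is therefore an involution of the set on which the posterior is uniform. ∎

### B.5 Critical blocks are frequent

Let $E$ be the event that all three of the following hold:

- the successfully assayed compounds are distinct;
- some block is critical at $D$;
- at most $L$ blocks other than the first critical one are near at $D$.

**Lemma 5.** For $J$ large enough, $\mathbb P(E)\ge cL^2/\sqrt N$.

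*Proof.* First compute all scores by counting successful rows with multiplicity. Their number $t$ has mean $\bar t$ and variance at most $N$. So $|t-\bar t|\le2\sqrt N$ with probability at least $3/4$. Condition on such a $t$. The block counts are then independent $\mathrm{Bin}(t,1/L)$ variables.

Put $j_t=\lceil(r-t)/L\rceil$. A block is critical exactly when its count is $j_t$, and near exactly when its count is at least $j_t-L$. Since $|j_t-j_0|\le2H+2$ and $L\le H$, Lemma 3 applies at both values. By the choice of $M$,
$$M\,\mathbb P(\text{critical})\ge\frac{c_1}{2C_1}\cdot\frac LH,\qquad(M-1)\,\mathbb P(\text{near})\le\frac L2 .$$
By independence, and because $L\le H$, some block is critical with probability at least $cL/H$.

Condition on the index of the first critical block. Later blocks are unaffected. Earlier blocks are conditioned not to be critical. This cannot increase their chance of being near, because critical blocks are near. By Markov's inequality, at most $L$ other blocks are near with probability at least $1/2$.

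Finally, a repeated compound has probability at most $n^2/J$, which we may make as small as we like. Since $L/H=L^2/\sqrt N$, the claim follows. ∎

### B.6 Bringing the pieces together

The pipeline checks $E$ from its input. Outside $E$, or if its input cannot be decoded, it returns the uniform policy.

On $E$, let $i$ be the first critical block. By independence of the blocks,
$$u(C(i,D))\ge\frac1L\Big(1-\frac1L\Big)^L-\frac nJ\ge\frac1{8L}.$$
The pipeline decodes $m_D$, which splits $C(i,D)$ into the two level sets of $s$. It takes the heavier one as $S$, breaking ties by a fixed order on sets, and returns the policy $\pi_a$ of Lemma 2. With $F$ as in Lemma 4, we have $S\subseteq F\subseteq B_i$ and $u(S)\ge1/(16L)$.

By Lemma 4 and (1), on $E$ the posterior splits into pairs of equally likely sign functions. The values $V$ within a pair differ by
$$\Delta=(1-\nu)\,|\langle\pi_a,s\mathbf 1_F\rangle| .$$
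Every forecast is at distance at least $\Delta/2$ from one value in each pair.

For the mean squared error, take $L=\lfloor N^{1/4}\rfloor\ge64$ and choose $a$ as in part 2 of Lemma 2. Then $\mathbb P(E)\ge c$ and $\Delta^2\ge c\min\{1,\kappa N^{-1/4}\}$. This proves the lower bound on $R$.

For the failure probability, take $a=1$ and $L=\min\{\lfloor\kappa/16\rfloor,\lfloor N^{1/4}\rfloor\}$. Then $u(S)\ge1/\kappa$, $\Delta\ge1/2$ and $\mathbb P(E)\ge c\min\{1,\kappa^2/\sqrt N\}$. ∎

## C Binary labels: proof of Theorem 4

### C.1 The cost of retraining

A black-box forecaster sees $Z$, $w_Z$ and the outputs of the pipeline on datasets of its choice. It must work for every pipeline and distribution, so we may draw both at random.

Let $L=64T$. Partition a uniform library into $L$ blocks of $2n$ compounds each. Draw independent uniform signs $s(x)$ and set $\eta=s/2$. Independently, draw a uniformly random function $h$ from binary-labeled datasets of size $n$ to $[L]$.

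On input $z$, the pipeline takes block $h(z)$ and removes the compounds that appear in $z$, leaving a set $F_z$. It lets $S$ be the heavier level set of $s$ on $F_z$, breaking ties by a fixed order on sets. Then $u(S)\ge1/(4L)$. It returns $\pi_a$ as in part 2 of Lemma 2.

Each new query $z\ne Z$ has $h(z)=h(Z)$ with conditional probability $1/L$. So with probability at least $1-T/L$, no such query occurs.

Reversing $s$ on $F_Z$ preserves the joint law of $(s,h,Z)$. If no such query occurs, the reversal also preserves everything the forecaster sees. However, it changes $V(Z)$ by $|\langle\pi_a,s\mathbf 1_{F_Z}\rangle|$. By Lemma 2, the average squared error is at least $c\min\{1,\kappa/T\}$. This proves part 1. ∎

### C.2 Unlimited computation

Let $1\le L\le n^{1/3}$ be an integer. Put
$$\bar m=n/L,\qquad d=\tfrac34\log3-\log2>0,\qquad M=\lceil e^{d\bar m}\rceil .$$
The library is uniform on $[L]\times\{\pm1\}^M$. Draw independent uniform indices $J_1,\dots,J_L\in[M]$, and set $\eta(i,\omega)=\omega_{J_i}/2$.

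Suppose block $i$ receives $m$ rows, with $|m-\bar m|\le2\sqrt{\bar m}$. Let $A_j$ count those with $y=\omega_j$. The posterior probability that $J_i=j$ is proportional to $\ell_j=3^{A_j}/2^m$. Given $J_i$, the counts $A_j$ are independent. The count at $J_i$ is $\mathrm{Bin}(m,3/4)$, and the others are $\mathrm{Bin}(m,1/2)$.

We have $\log M=dm+O(\sqrt m)$. For $n\ge n_0$, the local and central limit theorems for the binomial give
$$\mathbb P(M\le\ell_{J_i}<3M)\ge c/\sqrt{\bar m},\qquad\mathbb P(\ell_{J_i}\le M)\ge c .$$

For $j\ne J_i$, the variable $\ell_j$ is the likelihood ratio of the two binomial laws. Hence $\mathbb E\ell_j=1$ and
$$\mathbb E\big[\ell_j\mathbf 1\{\ell_j\le M\}\big]=\mathbb P(\ell_{J_i}\le M)\ge c .$$
The sum of these truncated variables has mean at least $cM$ and second moment at most $2M^2$. Apply the Paley–Zygmund inequality to this sum, and Markov's inequality to the untruncated sum. With probability at least $c$, and independently of $\ell_{J_i}$,
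$$cM\le\sum_{j\ne J_i}\ell_j\le CM .$$
So with probability at least $c/\sqrt{\bar m}$, some index has posterior probability in $[\gamma,1-\gamma]$, for an absolute constant $\gamma>0$. Call the block *undecided* in that case.

By Chebyshev's and Markov's inequalities, with probability at least $1/2$ at least half of the blocks have row counts in the required range. Given the row counts, the blocks are independent. An undecided block therefore exists with probability at least $c\min\{1,L^{3/2}/\sqrt n\}$.

The pipeline picks an undecided block $i$ and an index $j$ with posterior probability in $[\gamma,1-\gamma]$. If there is none, it picks $i=j=1$. It returns $\pi_a$ with
$$S=\{(i,\omega):\omega_j=1\},\qquad a^2=\min\{1,(\kappa-1)/(2L)\}.$$
Since $u(S)=1/(2L)$, the selectivity is at most $\kappa$. The value is $\frac a2\mathbf 1\{J_i=j\}$, which has posterior variance at least $ca^2$ when the block is undecided. Taking $L=\lfloor n^{1/3}\rfloor$ proves part 2.

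For part 3, take $L=1$ and output the classifier $\omega\mapsto\omega_j$. Its test error is $1/4$ if $j=J_1$ and $1/2$ otherwise. With probability at least $c/\sqrt n$, both values have posterior probability at least $\gamma$. Any forecast is at distance at least $1/8$ from one of them. ∎
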